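# Minimal size of the dual supermatrix model with external source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the dual model can be when the duality between characteristic polynomials and an external source is required to be an equality of functions, with no Fourier transformation. We allow any dual weight, any holomorphic prefactor depending on the source, and any holomorphic change of the source variable. For $p$ characteristic polynomials of an $N\times N$ matrix with a polynomial potential of degree $d+1$, the least fermionic size of a dual supermatrix is exactly $\min(N,\,n-\max(1,\lfloor n/d\rfloor))$, where $n=N+p-1$. For supermatrix averages, defined by Kimura's determinant under a linear independence assumption, we determine it up to an error independent of $N$. For a general weight, duals of bounded size exist exactly for rational modifications of the Meixner class. Every other weight requires total size at least $N/2-O(1)$, and an example attains this bound.

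## 1 Introduction

A duality between matrix integrals is most useful when it trades a large matrix for a small one. The standard example is the Hermitian model with an external source,

$$
\Psi_{N;p}(a;\lambda)=\int dX\,e^{-\frac1\hbar\operatorname{Tr}W(X)+\operatorname{Tr}X\operatorname{diag}(a)}\prod_{\alpha=1}^p\det(\lambda_\alpha-X).\tag{1.1}
$$

For Gaussian $W$, Brézin and Hikami [2] rewrote this as an average of $N$ characteristic polynomials of a $p\times p$ matrix, with $a$ and $\lambda$ exchanged. The number of integrations is then independent of $N$. Their identity has been extended to general $\beta$ [3] and to Gaussian supermatrices [4, 5]. See [6] for a review.

Kimura [1] obtained a determinantal formula for the supermatrix version of (1.1) with an arbitrary potential. From it he derived a duality between the $\mathrm U(N|M)$ and $\mathrm U(p|q)$ models, which holds up to Fourier transformation. We ask whether that transformation can be removed, and how large the dual must become if it is.

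Exact duals of fixed size exist for very general invariant ensembles when the source is absent or is added to the random matrix [7, 8]. That coupling is equivalent to (1.1) for a Gaussian potential, but not in general. For the coupling (1.1), integrals of fixed size are known for classical weights through multiple orthogonal polynomials [9]. We know of no earlier lower bound on the size of a dual.

In Sec. 2 we define a dual of size $(r|s)$ and give a general construction. In Sec. 3 we prove a partial converse to that construction. The difficulty is the prefactor, which may couple all $N$ source variables.

In Sec. 4 we treat polynomial potentials of degree $d+1$. For one characteristic polynomial in (1.1) and $N\ge d$, the least fermionic size is

$$
s_{\min}=N-\lfloor N/d\rfloor,\tag{1.2}
$$

and it is attained with $r=1$. This is $0$ for the Gaussian model and $\lceil 2N/3\rceil$ for every quartic model, however weak the coupling.

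In Sec. 5 we treat arbitrary weights. Rational modifications of the Meixner class have duals of bounded size. For every other weight, each dual satisfies

$$
s\ge N/2-O(1)\qquad\text{or}\qquad r+s\ge N-O(1).\tag{1.3}
$$

A single positive weight attains both bounds.

## 2 Characteristic polynomial average and its duals

Let $Z$ be an $(N|M)$ supermatrix with source $\operatorname{diag}(a|b)$, and let $\Psi$ be the unnormalized average of

$$
\prod_{\alpha=1}^p\operatorname{Sdet}(\lambda_\alpha-Z)\prod_{\beta=1}^q\operatorname{Sdet}(\mu_\beta-Z)^{-1}.
$$

Throughout, $N,p\ge1$ and $n=N+p-M-q-1\ge1$. Up to a constant, the formula of [1] reads

$$
\Psi(a;\lambda)=\frac{\det\big(\Phi(a_1),\dots,\Phi(a_N),\Pi(\lambda_1),\dots,\Pi(\lambda_p)\big)}{\Delta_{N,M}(a;b)\,\Delta_{p,q}(\lambda;\mu)}.\tag{2.1}
$$

Here $\Delta_{N,M}(a;b)=\Delta(a)\Delta(b)/\prod_{i,j}(a_i-b_j)$, with $\Delta$ the Vandermonde determinant. The columns have $N+p$ entries,

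$$
\begin{aligned}
\Phi(a)&=\big(Q(a),Q'(a),\dots,Q^{(n)}(a);\ R(a;b_j);\ S_{\rm L}(a;\mu_\beta)\big)^{\rm T},\\
\Pi(\lambda)&=\big(1,\lambda,\dots,\lambda^n;\ S_{\rm R}(\lambda;b_j);\ (\lambda-\mu_\beta)^{-1}\big)^{\rm T},
\end{aligned}
$$

where

$$
Q(a)=\int dx\,e^{-\frac1\hbar W(x)+ax},\qquad S_{\rm R}(\lambda;b)=\int dy\,\frac{e^{\frac1\hbar W(y)-by}}{\lambda-y}.\tag{2.2}
$$

The functions $R(a;b)$ and $S_{\rm L}(a;\mu)$ are obtained by inserting $S_{\rm R}(x;b)$ and $(x-\mu)^{-1}$ into the integral for $Q$.

For $M>0$ these integrals need a prescription. We take (2.1) as the definition of $\Psi$, fix $b$ and $\mu$, and use only the following.

**Standing assumption.** The function $Q$ is holomorphic on a domain $\Omega$, and $Q,Q',Q'',\dots$ are linearly independent. The entries of $\Phi$ are holomorphic and linearly independent on $\Omega$. The same holds for the entries of $\Pi$ on the domain of the $\lambda_\alpha$.

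For $M=q=0$ this holds for every positive weight whose Laplace transform converges on an interval.

We write $E$ for the span of the entries of $\Phi$, and $E_j=\operatorname{span}(Q,\dots,Q^{(j)})$. Thus $E_n$ has codimension $M+q$ in $E$. We write $P_L(\psi)$ for the polynomials in $\psi$ of degree less than $L$.

**Definition.** A *dual of size $(r|s)$* is an identity

$$
G(a)\,\Psi(a;\lambda)=\Big\langle\prod_{i=1}^N\operatorname{Sdet}\big(\psi(a_i)-Y\big)\Big\rangle_\lambda,\qquad a\in\mathbb D^N,\tag{2.3}
$$

on some disc $\mathbb D\subset\Omega$. Here $Y$ is an $(r|s)$ supermatrix, and $\langle\,\cdot\,\rangle_\lambda$ is any linear functional on the span of the displayed functions of $Y$. The functions $G\not\equiv0$ and $\psi\not\equiv\text{const}$ are holomorphic and independent of $\lambda$. All these data may depend on $N,M,p,q,b,\mu$.

The functional may be a Berezin integral or an eigenvalue integral, with any weight, contour or boundary terms. It absorbs factors depending on $\lambda$ and insertions depending on $b$. In particular, the duality of [1] without the Fourier transformation would be a dual of size $(p|q)$, whatever the dual potential.

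From now on we put

$$
u_i=\psi(a_i),\qquad L=N+r-s.
$$

**Lemma 1.** *Let $r\ge0$ and $0\le s\le N$. If a subspace of codimension at most $s$ in $E$ lies in $gP_L(\psi)$, for meromorphic $g\neq0$ and nonconstant $\psi$, then $\Psi$ has a dual of size $(r|s)$. A dual of size $(0|N)$ always exists.*

*Proof.* Work on a disc where $\psi$ is a coordinate and $g$ has no zeros or poles. Expand (2.1) in a basis of $E$ adapted to the subspace. Then $\Psi\,\Delta_{N,M}(a;b)/\prod_i g(a_i)$ is a linear combination of determinants $\det h_j(u_i)$, in which $h_{s+1},\dots,h_N$ are polynomials of degree less than $L$.

Write $h_1,\dots,h_s$ as Cauchy integrals over $y_1,\dots,y_s$. Under the integral, multiplying row $i$ by $\prod_\beta(u_i-y_\beta)$ gives polynomials of degree less than $N+r$. The determinant under the integral is therefore

$$
\Delta(u)\,\frac{\sigma(u;y)}{\prod_{i,\beta}(u_i-y_\beta)},
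$$

where $\sigma$ is symmetric in $u$ and has degree at most $r$ in each $u_i$.

Such polynomials are spanned by the products of $r$ elementary symmetric functions. Up to sign, these are the coefficients of $\prod_i\prod_{\alpha=1}^r(u_i-x_\alpha)$ as a polynomial in $x$. Extracting them by contour integrals gives (2.3) on a smaller disc, with

$$
Y=\operatorname{diag}(x|y),\qquad G=\frac{\Delta_{N,M}(a;b)}{\Delta(u)\prod_i g(a_i)}.
$$

For the last claim, use Cauchy integrals for all $N$ columns. ∎

Next we derive a necessary condition. It is a determinantal form of the hook condition for supersymmetric Schur functions [10]. Fix a dual with $s<N$, and shrink $\mathbb D$ so that $\psi$ is injective. The function $\psi$ and the number $L$ stay fixed until the end of Sec. 3, even when the number of variables changes.

For a finite-dimensional space $V$ of meromorphic functions on $\mathbb D$, let $\gamma(a)\in V^*$ be evaluation at $a$, and put

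$$
\Gamma_V=\gamma(a_1)\wedge\dots\wedge\gamma(a_N).
$$

Its components are the determinants $\det f_j(a_i)$ with $f_j\in V$. For a set of indices $J$, let $\mathcal M_J$ be the field of meromorphic functions of $(a_i)_{i\in J}$. A *term of type $J$* is an element of $\mathcal M_J$ times a polynomial in the $u_i$, $i\notin J$, of degree less than $L$ in each.

We call $(V,N,s)$ *admissible* if $\dim V>N>s\ge0$ and, for some symmetric meromorphic $G\ne0$, every component of $G\Gamma_V$ is a sum of terms of types $J$ with $|J|\le s$.

Let $\rho_i$ be the identity minus Lagrange interpolation in $u_i$ at $L$ fixed points, and let $\rho_J=\prod_{i\in J}\rho_i$.

**Lemma 2.** *The triple $(E,N,s)$ is admissible, with a holomorphic $G$ such that $\rho_J(G\Gamma_E)=0$ for $|J|>s$.*

*Proof.* For diagonal $Y$, write $\operatorname{Sdet}(u-Y)=A(u)/B(u)$ with $\deg A=r$ and $\deg B=s$. Then

$$
\Delta(u)\prod_i\operatorname{Sdet}(u_i-Y)=\pm\det\big(u_i^{j-1}A(u_i)/B(u_i)\big).\tag{2.4}
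$$

The columns span $(A/B)P_N(u)$, which contains $AP_{N-s}(u)\subset P_L(u)$. After a change of basis, $\rho_i$ therefore kills $N-s$ of the columns. If $|J|=s+1$, then $\rho_J$ produces $s+1$ rows supported on $s$ columns, so it kills (2.4).

At each point $u$ this is a finite linear relation among the functions of $Y$ in (2.3). It holds for all $Y$, because a generic supermatrix is diagonalizable. Hence $\rho_J$ kills $\Delta(u)G\Psi$ for every $\lambda$.

The function $G$ is symmetric, since $\Psi$ and the right side of (2.3) are. Absorb $\Delta(u)/\Delta_{N,M}(a;b)$ into it. The vectors $\Pi(\lambda_1)\wedge\dots\wedge\Pi(\lambda_p)$ span $\Lambda^p\mathbb C^{N+p}$, so $\rho_J(G\Gamma_E)=0$. Expanding $1=\prod_i\big((1-\rho_i)+\rho_i\big)$ gives the decomposition into terms. ∎

## 3 Elimination of the prefactor

We now extract from admissibility two conclusions that do not involve $G$.

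**Proposition 3.** *Suppose that $\Psi$ has a dual of size $(r|s)$ with $s<N$.*

*(a) There is a subspace of codimension at most $s$ in $E$ in which all ratios of nonzero elements are algebraic over $\mathbb C(\psi)$.*

*(b) Suppose that $E\cap g\,\mathbb C(\psi)$ has codimension $t$ in $E$, and $s+2t<N$. Then a subspace of codimension at most $s+2t$ in $E$ lies in $\tilde gP_L(\varphi)$, for some $\tilde g$ and some nonconstant $\varphi\in\mathbb C(\psi)$.*

The proof replaces $G$ by a rational function on an algebraic variety and then removes its poles. Each removal lowers $N$, $s$ and $\dim V$ by the same amount.

### Algebraic prefactor

Let $(V,N,s)$ be admissible, and let $F$ be a finitely generated field of meromorphic functions containing $\psi$ and $V$. Choose a smooth projective variety $\mathcal X$ with function field $F$ on which $\psi:\mathcal X\to\mathbb P^1$ is a morphism. Put $\mathcal K_J=\mathbb C(\mathcal X^J)\subset\mathcal M_J$, and write $\mathcal K$ for the field of all $N$ variables.

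We call the triple *algebraic* if $G$ can be taken in $\mathcal K$, and the terms of type $J$ with coefficients in $\mathcal K_J$.

**Step 1.** *For some $i\le s$ and some $V'\subset V$ of codimension $i$, the triple $(V',N-i,s-i)$ is algebraic.*

Put $\mathcal M_I^-=\sum_{J\subsetneq I}\mathcal K_I\mathcal M_J$. For each $I$, choose $e_{I\alpha}\in\mathcal M_I$ whose classes form a $\mathcal K_I$-basis of $\mathcal M_I/\mathcal M_I^-$. By induction on $|J|$, the $e_{I\alpha}$ with $I\subset J$ span $\mathcal M_J$ over $\mathcal K_J$.

Consider a finite sum $h=\sum c_{J\alpha}e_{J\alpha}$ with coefficients in $\mathcal K$. Let $I$ be maximal among the sets occurring with a nonzero coefficient. Fixing the variables outside $I$ generically gives

$$
h\equiv\sum_\alpha c_{I\alpha}e_{I\alpha}\pmod{\mathcal M_I^-},\tag{3.1}
$$

because $J\cap I\subsetneq I$ for every other set $J$ that occurs. In particular $h\neq0$, so the whole family $(e_{J\alpha})$ is linearly independent over $\mathcal K$.

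Expand $h=G$ in this way, and choose $c=c_{I\alpha}\ne0$ with $I$ maximal. By (3.1), $c$ is symmetric in the variables outside $I$. Taking the coefficient of $e_{I\alpha}$ in $G\Gamma_V$ expresses $c\,\Gamma_V$ by terms of types $J\supset I$, $|J|\le s$, with coefficients in $\mathcal K_J$. In particular $|I|\le s$.

Now fix the $a_i$, $i\in I$, generically, and let $V'$ consist of the elements of $V$ vanishing there. Then $\Gamma_V$ becomes $\Gamma_{V'}$, up to a constant linear embedding. This proves Step 1 with $i=|I|$.

### Removal of poles

**Step 2.** *Limits of an algebraic triple.*

Let $I$ be a set of indices and $x_I(\varepsilon)$ a holomorphic arc in $\mathcal X^I$. Its end point $x_I(0)$ is arbitrary. If the arc does not lie in a certain proper closed subset, the finitely many functions involved have Laurent expansions over $\mathcal K_{I^c}$, with

$$
G=\varepsilon^kG'+\cdots,\qquad \bigwedge_{i\in I}\gamma(x_i(\varepsilon))=\varepsilon^{l}\omega+\cdots,
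$$

and $G',\omega\neq0$. The function $G'$ is symmetric. The vector $\omega$ is decomposable, and its factors annihilate a subspace $V'$ of codimension $|I|$. This is the limit of the subspaces vanishing at $x_I(\varepsilon)$.

The leading coefficient of $G\Gamma_V$ is $G'\Gamma_{V'}$, up to a constant linear embedding. Each Laurent coefficient of a term of type $J$ is a sum of terms of type $J\setminus I$. Hence $(V',N-|I|,s)$ is algebraic, provided $N-|I|>s$.

**Step 3.** *After further reductions $(V,N,s)\to(V',N-i,s-i)$ with $V'$ of codimension $i$, all components of $G\Gamma_V$ lie in $\mathcal S^{\otimes N}$, where*

$$
\mathcal S=H^0(\mathcal X,\mathcal L),\qquad\mathcal L=\psi^*\mathcal O\big((L-1)\infty\big).
$$

Regard the components as rational sections of $\mathcal L^{\boxtimes N}$. Suppose that one has a pole along a prime divisor $\Theta$. Write $\Theta=\Theta_I\times\mathcal X^{I^c}$ with $I$ smallest possible, so that $I\neq\emptyset$.

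Since $P_L(\psi)\subset\mathcal S$, a term of type $J$ has poles only along divisors pulled back from $\mathcal X^J$. It is therefore regular along $\Theta$ unless $J\supset I$. In particular $|I|\le s$.

Trivialize $\mathcal L^{\boxtimes I}$ near a general point of $\Theta_I$, and expand as in Step 2 along a transversal arc ending there. The leading power of $\varepsilon$ is negative, so only terms with $J\supset I$ contribute to it. Hence $(V',N-|I|,s-|I|)$ is algebraic.

This process stops because $s$ decreases. The components then have no poles, so they lie in $H^0(\mathcal X^N,\mathcal L^{\boxtimes N})=\mathcal S^{\otimes N}$.

### Proof of Proposition 3

(a) Apply Steps 1 and 3 to $(E,N,s)$. We obtain $V\subset E$ of codimension at most $s$, with $N'$ variables and $\dim V>N'\ge1$.

An element of $\mathcal S$ is regular on the fibres of $\psi$ over finite points. These fibres are projective, so it takes finitely many values on each. It is therefore algebraic over $\mathbb C(\psi)$.

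Write

$$
G\Gamma_V=\sum_\beta f_\beta(x_1)\,h_\beta(x_2,\dots,x_{N'}),
$$

with linearly independent $h_\beta$ and with $f_\beta\in\Lambda^{N'}V^*\otimes\mathcal S$. For $v\in V^*\otimes F$, the equations $f_\beta\wedge v=0$ are equivalent to $\Gamma_V\wedge v(x_1)=0$. The values of $\gamma$ span $V^*$ and $\dim V>N'$, so the solutions are exactly the multiples of $\gamma$. These linear equations have coefficients in $\mathcal S$. Thus the ratios of the entries of $\gamma$ lie in the field generated by $\mathcal S$, which proves (a).

(b) Divide $E$ by $g$, absorbing $\prod_i g(a_i)$ into $G$, and apply Step 1. Suppose that the resulting space $V$ contains some $h\notin\mathbb C(\psi)$. A general fibre of $\psi$ then has two points $x,x'$ at which all elements of $V$ are regular and $h(x)\ne h(x')$.

Apply Step 2 to two variables, with end point $(x,x')$. The functional $f\mapsto f(x)-f(x')$ kills $V'$ and $V\cap\mathbb C(\psi)$, but not $h$. Passing to $V'$ therefore lowers $\dim V/(V\cap\mathbb C(\psi))$. After at most $t$ such steps we have $V\subset\mathbb C(\psi)$. The hypothesis $s+2t<N$ allows all of them.

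Now apply Steps 1 and 3 with $\mathcal X=\mathbb P^1$, for which $\mathcal S=P_L(\psi)$. We obtain $V$ of total codimension at most $s+2t$, with $N'$ variables. The components of $G\Gamma_V$ are antisymmetric polynomials of degree less than $L$ in each variable. Hence those of $G\Gamma_V/\Delta(u)$ have degree at most $L-N'$ in $u_1$.

Fix $u_2,\dots,u_{N'}$ generically. Up to a common factor, these components span the subspace $V''$ of $V$ vanishing at the fixed points. Every ratio in $V''$ thus has degree at most $L-N'$ in $\psi$.

By Lüroth's theorem, the ratios in $V$ generate a field $\mathbb C(\varphi)$. Write $V=\tilde gU$, where $U\subset\mathbb C[\varphi]$ has no common zero and has maximal degree $D$. Then $U$ maps the $\varphi$-line birationally onto a nondegenerate curve of degree $D$ in $\mathbb P^m$, where $m=\dim V-1\ge N'$.

For $m\ge2$, the general position theorem [11, Ch. III, §1] says that a general hyperplane meets this curve in $D$ distinct points, any $m$ of which are independent. So imposing $N'-1$ general zeros creates no further base point. For $m=1$ no zero is imposed. Some ratio in $V''$ therefore has degree $D-N'+1$ in $\varphi$, and at least that degree in $\psi$. Hence $D\le L-1$. ∎

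## 4 Polynomial potential

Let $W$ be a polynomial of degree $d+1\ge2$. In (2.2) take any contour joining sectors in which the integrand decays, such that $Q\not\equiv0$. Put

$$
K=\max(1,\lfloor n/d\rfloor).
$$

**Theorem 4.** *Every dual of $\Psi$ has $s\ge\min(N,n-K)$. If $n-K+M+q\le N$, there is a dual of size $(p\,|\,n-K+M+q)$. In particular, for $M=q=0$ the least fermionic size is exactly*

$$
s_{\min}=\min(N,\,n-K).\tag{4.1}
$$

*For any fixed $M,p,q$ it is $(1-1/d)N+O(1)$.*

We use the following theorem of Katz [12, §4.2]. Let $T$ be a polynomial of degree $d\ge2$ with no term of degree $d-1$. Then the differential Galois group of $T(\partial)-a$ over $\mathbb C(a)$, where $\partial=d/da$, is $\mathrm{SL}_d$ or, for even $d$, possibly $\mathrm{Sp}_d$, in its standard representation.

*Proof.* Integration by parts gives

$$
W'(\partial)Q=\hbar aQ.\tag{4.2}
$$

A translation of $x$ multiplies $E_n$ by an exponential, which changes none of its ratios. We may therefore assume that $W'$ has no term of degree $d-1$.

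For $d\ge2$, both groups in Katz's theorem act transitively on nonzero vectors. By the Galois correspondence, the transcendence degree of $\mathbb C(a,Q,\dots,Q^{(d-1)})$ over $\mathbb C(a)$ is the dimension of the orbit of $Q$, which is $d$. Thus $Q,\dots,Q^{(d-1)}$ are algebraically independent over $\mathbb C(a)$.

Differentiating (4.2) gives $aE_j\subset E_{j+d}$, a structure familiar from generalized Kontsevich models [13]. Counting dimensions, for every $d\ge1$ we find that $E_n$ has the basis

$$
a^iQ^{(j)},\qquad i\ge0,\quad 0\le j<d,\quad id+j\le n.\tag{4.3}
$$

If $n\ge d$, then $QP_{K+1}(a)\subset E$. If $n<d$, then $QP_2(Q'/Q)\subset E$. In both cases Lemma 1 gives the stated dual.

For the lower bound let $s<N$. Proposition 3(a) gives $V\subset E_n$ with $\dim V\ge n+1-s$, whose ratios generate a field of transcendence degree at most one over $\mathbb C$. By (4.3), its elements are linear forms in $Q,\dots,Q^{(d-1)}$ with polynomial coefficients of degree at most $\lfloor n/d\rfloor$. There are two cases.

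- All these forms are proportional over $\mathbb C(a)$. Then one of the $d$ coefficient maps is injective on $V$, so $\dim V\le\lfloor n/d\rfloor+1$.

- Two elements $f_1,f_2\in V$ are independent over $\mathbb C(a)$. Complete them to a basis $f_1,\dots,f_d$ of the linear forms. The field $\mathbb C(a,f_1,\dots,f_d)$ is purely transcendental over $\mathbb C(f_2/f_1)$. For $f\in V$ the ratio $f/f_1$ is algebraic over this subfield, and hence lies in it. Since $f/f_1=\sum_jc_j(a)f_j/f_1$, the coefficients $c_1,c_2$ are constant and the others vanish. So $\dim V=2$.

In both cases $n+1-s\le K+1$. Formula (4.1) follows, using the dual of size $(0|N)$ when $n-K>N$. ∎

We note some consequences.

- For $d=1$ and $M=0$ we recover the size $(p|q)$ of the Gaussian duality [4].
- For $d\ge2$ and fixed $M,p,q$, no dual of size $(p|q)$ exists once $N$ is large. For $p=1$ and $M=q=0$, none exists for any $N\ge2$.
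- For $W(x)=e^x$ on the real line with $\hbar>0$, we have $Q=\hbar^a\Gamma(a)$. By Hölder's theorem [14], the gamma function satisfies no algebraic differential equation over $\mathbb C(a)$. So all derivatives of $Q$ are algebraically independent, and the same proof applies with $K=1$. One characteristic polynomial in (1.1) then has $s_{\min}=N-1$.

## 5 General potential

Call a function $Q_*$ a *Meixner function* if $m=Q_*'/Q_*$ satisfies

$$
m'=v_0+v_1m+v_2m^2\tag{5.1}
$$

with constant coefficients. This is the quadratic variance condition of Meixner and Morris [15]. It holds for the Laplace transforms of the Gaussian, gamma, Meixner–Pollaczek, Poisson and negative binomial weights.

We say that $Q$ is a *rational modification of the Meixner class* if

$$
A(\partial)Q=\tilde A(\partial)Q_*\tag{5.2}
$$

for a Meixner function $Q_*$ and nonzero polynomials $A,\tilde A$. When $Q$ and $Q_*$ come from weights $w$ and $w_*$, this says $Aw=\tilde Aw_*$. An example is $w=e^{-x^2/2}/(1+x^2)$.

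**Theorem 5.** *Fix $Q,M,p,q$.*

*(i) If (5.2) holds, then $\Psi$ has a dual of size $(p+\deg\tilde A\,|\,M+q+\deg A)$ whenever $N\ge M+q+\deg A$.*

*(ii) If $Q$ is not a rational modification of the Meixner class, there is a constant $C$ such that, for every $N$, every dual satisfies*

$$
s\ge N/2-C\qquad\text{or}\qquad r+s\ge N-C.\tag{5.3}
$$

Part (i) uses the same mechanism as the classical integral formulas [9]. The function $m$ is nonconstant, because the derivatives of $Q$ are independent. By (5.1), $Q_*^{(j)}\in Q_*P_{j+1}(m)$. The functions $\partial^jA(\partial)Q$ with $j\le n-\deg A$ span a subspace of codimension $M+q+\deg A$ in $E$, and they lie in $Q_*P_{n+1-\deg A+\deg\tilde A}(m)$. Lemma 1 gives (i).

### Lower bound

Part (ii) needs three lemmas.

**Lemma 6.** *If $\Psi$ has a dual with $2s<N$, then $E\cap g\,\mathbb C(\psi)$ has codimension at most $s+p-1$ in $E$ for some $g$.*

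*Proof.* Choose $E'\subset E$ of dimension $N+1$. Cofactor expansion identifies $G\Gamma_{E'}$ with an $E'$-valued function of $(a_1,\dots,a_N)$, whose value vanishes at each $a_i$.

Take $J$ of maximal size with $\rho_J(G\Gamma_{E'})\ne0$, and fix the variables in $J$ generically. By Lemma 2 this gives a nonzero antisymmetric polynomial $B(u_1,\dots,u_k)$ with values in $E'$, where $k\ge N-s$. The function $B(u)$ vanishes at $a$ whenever some $u_i=\psi(a)$.

Let $V_j$ be the span of the values of $B$ with the first $j$ variables fixed generically, and put $n_j=\dim V_j$. Fixing one more variable imposes a new zero, so

$$
N+1\ge n_0>n_1>\dots>n_k=1.
$$

Since $2k>N$, some $j<k$ has $n_{j+1}=n_j-1$.

Let $f=(f_l)$ be a basis of this $V_j$. The coefficients of $B$ in $u_{j+2},\dots,u_k$ have the form $\sum_lc_{\alpha l}(u_{j+1})f_l$. The polynomial matrix $c$ has generic rank $n_j-1$, and $c(\psi)f=0$. By Cramer's rule all ratios in $V_j$ lie in $\mathbb C(\psi)$.

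At generic points, therefore, changing $u_k$ does not change the line $B(u)\,\mathbb C(\psi)$. By antisymmetry the same holds for each variable. Changing the variables one at a time shows that the line is constant on a Zariski dense set. It contains $V_0$, and $n_0\ge k+1\ge N-s+1$. ∎

For nonzero $f\in\mathbb C[\partial]Q$, let $F(f)$ be the field generated over $\mathbb C$ by the ratios $f^{(j)}/f$. It is closed under $\partial$, and it contains $F(\tilde f)$ for every nonzero $\tilde f\in\mathbb C[\partial]f$. It is larger than $\mathbb C$ by the standing assumption. We say that $f$ has *genus zero* if $F(f)=\mathbb C(z)$ for some function $z$.

**Lemma 7.** *Let $V\subset E_n\cap g\,\mathbb C(\varphi)$ have codimension $\kappa$ in $E_n$, with $2\kappa\le n-2$. Then $g\,\mathbb C(\varphi)$ is closed under $\partial$. Every nonzero $f\in V$ has $F(f)\subset\mathbb C(\varphi)$, and hence has genus zero.*

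*Proof.* Both $V$ and $\partial V$ have dimension $n+1-\kappa$ and lie in $E_{n+1}$. Their intersection has dimension at least $n-2\kappa\ge2$. So there are independent $f_1,f_2\in V$ with $f_i'/f_i\in\mathbb C(\varphi)$.

Write $f_2/f_1=T(\varphi)$ with $T$ rational and nonconstant. Differentiating gives $\varphi'\in\mathbb C(\varphi)$. The claims follow, the last by Lüroth's theorem. ∎

**Lemma 8.** *Suppose that $Q$ is not a rational modification of the Meixner class, and that $\mathbb C[\partial]Q$ has an element of genus zero. Then there are $f_0=A(\partial)Q$, with $F(f_0)=\mathbb C(z)$, and a constant $C_1$ such that:*

*(a) $z\in F(f)$ for every nonzero $f\in\mathbb C[\partial]Q$;*

*(b) every $V\subset\mathbb C[\partial]Q$ of finite dimension greater than $C_1$ contains two elements whose ratio is a rational function of $z$ of degree at least $2(\dim V-C_1)$.*

*Proof.* We use a local observation. Let $\mathcal D=\theta\,d/d\xi+\eta$ have meromorphic coefficients near $\xi=0$, with $\theta\ne0$, and put

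$$
h=\max(1-\operatorname{ord}\theta,\,-\operatorname{ord}\eta).\tag{5.4}
$$

Then $\mathcal D$ sends a function of order $l$ to one of order at least $l-h$. Equality holds for all but at most one value of $l$, because the leading coefficient is multiplied by a nonzero affine function of $l$.

*Growth of poles.* Let $F(f)=\mathbb C(z)$ and $m_j=f^{(j)}/f$. Then $m_{j+1}=(z'\,d/dz+m_1)m_j$, so the poles of all the $m_j$ lie in one finite subset of $\mathbb P^1$.

At each point $\zeta$, either the orders of the $m_j$ are bounded below, or they pass below the exceptional value and then decrease by exactly $h_\zeta\ge1$ at every step. Call points of the second kind *growing*, and let $H(f)$ be the sum of $h_\zeta$ over them. We have $H(f)\ge1$, since the $m_j$ are independent.

There is a $j_0$ such that, at every growing point, $B(\partial)f/f$ has order $-h_\zeta\deg B+\text{const}$ for all polynomials $B$ with $\deg B\ge j_0$. Hence, for nonzero $\tilde f\in\mathbb C[\partial]f$, the linear system spanned by $\tilde f,\dots,\tilde f^{(j)}$ on the $z$-line has degree $H(f)j+O(1)$ after removal of its base points. Comparing with the same system over $F(\tilde f)$ gives

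$$
H(f)=[F(f):F(\tilde f)]\,H(\tilde f).\tag{5.5}
$$

*The case $H(f)=1$ is excluded.* Put the growing point at $z=\infty$. Then $\mathbb C[\partial]f=gU$, where $g\in f\,\mathbb C(z)$ and $U\subset\mathbb C[z]$ has no common zero. The space $U$ contains polynomials of all large degrees, so it has finite codimension. It is preserved by $\mathcal D=\theta\,d/dz+\eta$, where $\theta=z'$ and $\eta=g'/g$.

At a finite pole of $\theta$ we would have $h\ge2$. All but finitely many vanishing orders occur in $U$, so one of them is not congruent modulo $h$ to the exceptional value. Iterating $\mathcal D$ would then create a pole. Thus $\theta$ is a polynomial. So is $\eta$, because $U$ has no common zero.

At infinity $\mathcal D$ raises large degrees by exactly one. By (5.4), $\deg\theta\le2$, $\deg\eta\le1$, and

$$
\mathcal Dz^l=(\theta_2l+\eta_1)z^{l+1}+\cdots,\qquad(\theta_2,\eta_1)\ne(0,0).
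$$

If $\theta_2=0$, put $Q_*=g$. Otherwise put $Q_*=g\,(z-z_0)^l$, where $\theta(z_0)=0$ and $l\ge0$ is so large that $\theta_2l'+\eta_1\ne0$ for all $l'\ge l$.

In both cases $Q_*'/Q_*$ is a polynomial of degree exactly one in $z$, so (5.1) holds. Moreover $\mathbb C[\partial]Q_*=Q_*\mathbb C[z]$ has finite codimension in $g\,\mathbb C[z]$. It therefore meets $gU$ nontrivially. This is a relation (5.2), contrary to hypothesis.

*Conclusion.* Choose $f_0=A(\partial)Q$ of genus zero with $H(f_0)$ minimal. For any nonzero $f\in\mathbb C[\partial]Q$, the element $\tilde f=A(\partial)f$ has $F(\tilde f)\subset F(f)\cap F(f_0)$. By (5.5) and minimality, $F(\tilde f)=F(f_0)$. This proves (a).

The polynomials $B$ with $B(\partial)f_0\in V$ take at least $\dim V-\deg A$ distinct degrees. Put $C_1=\deg A+j_0+1$. Two of these degrees are at least $j_0$ and differ by at least $\dim V-C_1$. The corresponding ratio has at least $H(f_0)(\dim V-C_1)$ poles, and $H(f_0)\ge2$. This proves (b). ∎

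*Proof of Theorem 5(ii).* Consider a dual with $s<N/2-C$, where $C$ is large in terms of $Q,M,p,q$. By Lemmas 6 and 7 there is a line $g\,\mathbb C(\psi)$, closed under $\partial$, which contains an element $f\in E_n$ of genus zero with $F(f)\subset\mathbb C(\psi)$. If $\mathbb C[\partial]Q$ has no element of genus zero, this is already a contradiction.

Otherwise take $f_0=A(\partial)Q$ and $z$ from Lemma 8. They do not depend on $N$. We have $z\in\mathbb C(\psi)$, and $A(\partial)f$ lies in both $g\,\mathbb C(\psi)$ and $f_0\,\mathbb C(z)$. Hence $g\,\mathbb C(\psi)$ contains $f_0$ and all its derivatives. It therefore meets $E$ in codimension at most $t=M+q+\deg A$.

Proposition 3(b) now gives a space $V\subset E_n\cap\tilde gP_L(\varphi)$ with $\dim V\ge n+1-s-2t$. For $C$ large, Lemma 7 applies to $V$, and Lemma 8(a) gives $z\in\mathbb C(\varphi)$. Every ratio in $V$ has degree at most $L-1$ in $\varphi$, so Lemma 8(b) yields

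$$
2(n+1-s-2t-C_1)\le L-1=N+r-s-1.
$$

Since $n=N+O(1)$, this is $r+s\ge N-C$ for $C$ large. ∎

### A weight attaining both bounds

Take $M=q=0$ and the weight $x^{-3/2}e^{-1/x}$ on $x>0$. With $v=(-a)^{-1/2}$ we have

$$
Q=\sqrt\pi\,e^{-2\sqrt{-a}},\qquad Q'/Q=v,\qquad v'=v^3/2.\tag{5.6}
$$

This is not a rational modification of the Meixner class. Indeed, any nonzero $A(\partial)Q$ equals $Q\,T(v)$ for a polynomial $T$. Its logarithmic derivative is $v+v^3T'(v)/(2T(v))=v+O(v^2)$. This is not even in $v$, so it is branched at $a=0$. Under (5.2) it would be a rational function of a solution of (5.1), and those solutions are meromorphic on $\mathbb C$.

By (5.6), $E_j\subset QP_{2j}(v)$ for $j\ge1$. Lemma 1, applied to $E_{n-s}$, gives duals of size

$$
(N+2p-2-s\,|\,s),\qquad0\le s<N.\tag{5.7}
$$

Equation (5.6) also gives $-aQ^{(j+2)}=(j+\tfrac12)Q^{(j+1)}+Q^{(j)}$. Hence $a^iQ^{(n)}\in E_n$ for $2i\le n$, and for $N\ge p-1$ Lemma 1 gives a dual of size

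$$
(p\,|\,\lceil n/2\rceil).\tag{5.8}
$$

So neither alternative in (5.3) can be dropped, and both are sharp up to the additive constant.

## 6 Discussion

The Fourier transformation in the duality of [1] cannot in general be removed. For every non-Gaussian polynomial potential, an exact dual needs a fermionic size proportional to $N$, with constant $1-1/d$. For general weights, the least total size is either bounded or at least $N/2-O(1)$, and the bounded case is exactly (5.2).

For $M+q>0$, Theorem 4 leaves a gap of at most $M+q$. The Gaussian duality of [4] has size $(p|q)$ for every $M$, so closing the gap must use the particular form of $R$ and $S_{\rm L}$, which we have treated as arbitrary functions. The duals of Lemma 1 are eigenvalue integrals, and we do not claim that their weights are of single-trace form.

Our lower bounds concern exact identities on an open set of sources. They do not restrict sources with few distinct eigenvalues, such as the equal parameter limit in which [1] derives the Toda equations. It would be interesting to know how the least size depends on the number of distinct eigenvalues, and whether it decreases when a small error is allowed.
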